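# Small Lovász-Schrijver Trees Can Outperform All Small Semidefinite Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of a zero-one program can be tightened by deriving a few Lovász-Schrijver cuts chosen for the objective at hand. It can also be replaced by a semidefinite formulation that serves all objectives at once, such as the closure under cuts of bounded rank. Pitassi and Segerlind proved that small tree-like refutations imply small rank, and asked whether the same holds for LS₊ derivations. We show that polynomial-size derivation trees cannot be replaced, even approximately, by any semidefinite formulation of quasi-polynomial size.

Our example is the point-to-point connection problem with $n$ sources and $n$ sinks, whose flow relaxation has integrality gap at most $n$. For every nonnegative cost vector, a tree-like LS₀ tightening of polynomial size reduces the gap to 2. In contrast, for each $\varepsilon>0$ there is $\alpha>0$ such that every semidefinite formulation of size at most $2^{n^\alpha}$, fixed independently of the costs, has gap at least $n^{1-\varepsilon}$. When demands are written in binary, the gap grows to $2^{n^{\Omega(1)}}$.

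## 1 Introduction

The matrix cuts of Lovász and Schrijver [17] give a systematic way to strengthen linear relaxations. Their cost is usually measured by rank, the number of rounds in which all available cuts are added. Pitassi and Segerlind [19] studied a finer measure, the size of a tree that derives only the cuts that are needed. For refutations they related the two: an infeasible system in $N$ variables with a refutation of tree-size $S$ has rank $O(\sqrt{N\log S})$. They also converted several rank-based integrality gaps into tree-size-based gaps.

A general conversion of this kind would be useful, because there are now lower bounds that apply to all semidefinite formulations. There is some reason to hope for one. The counterexample to a trade-off for LS derivations in [19] is a clique inequality, and one round of LS₊ produces all clique inequalities [17]. Other exponentially large families of cuts, such as knapsack cover inequalities, are approximately implied by formulations of quasi-polynomial size [1].

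We therefore ask whether the cuts with small derivation trees can always be collected, at least approximately, into one small semidefinite program. We show that they cannot.

### 1.1 Two ways to tighten a relaxation

A *demand vector* is a nonzero $b\in\mathbb Z^V$ with $b(V)=0$, where $b(U)=\sum_{v\in U}b_v$. A set $F$ of edges of the complete graph on $V$ is *balanced* if each connected component of $(V,F)$ has total demand zero. Given edge costs $c\ge0$, let $\mathrm{OPT}(c)$ be the least cost of a balanced set.

This is uncapacitated, undirected fixed-charge network flow, with no charge per unit of flow. When there are $n$ sources of demand $+1$ and $n$ sinks of demand $-1$, it is the *point-to-point connection problem* with non-fixed destinations [16, 8].

A tree-like tightening of the standard flow relaxation may depend on $c$, but it must derive each new inequality by the Lovász-Schrijver rules. A semidefinite formulation may use any auxiliary variables and any valid constraints, with no need to derive them, but it depends only on $b$. In both cases, the *integrality gap* on $c$ is the ratio of $\mathrm{OPT}(c)$ to the relaxed optimum.

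### 1.2 Summary of results

Theorem 3.3 shows that for every demand vector and every $c\ge0$, a tree-like LS₀ tightening of polynomial size has gap at most 2. This is the easier half of the separation. It combines a short rounding derivation with the algorithm of Goemans and Williamson [8].

The main result is Theorem 6.1. For every $\varepsilon>0$ there is $\alpha>0$ such that, for large $n$, each semidefinite formulation of point-to-point connection of size at most $2^{n^\alpha}$ has gap at least $n^{1-\varepsilon}$. The exponent of the gap is optimal, since the untightened relaxation has gap at most $n$. The hard costs are zero-one vectors, and on these costs a polynomial-size tree certifies the exact optimum.

Theorem 6.2 gives demands of polynomial bit-length on $n$ vertices for which the product of formulation size and gap is $2^{n^{\Omega(1)}}$.

Corollary 6.3 concerns deduction, another question raised in [19]. It gives an inequality whose negation has a rank one LS₀ refutation, although even a much weaker inequality requires rank $n^{\Omega(1)}$ to derive in LS₊ or in the Lasserre hierarchy.

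### 1.3 Comparisons with previous work

For the LS₊ hierarchy alone, the question about derivations can be answered from known results. The polytope $\{x\in[0,1]^N:\sum x_i\ge1/2\}$ has LS₊ rank $N$ [4, 7], while Lemma 3.1 derives its missing facet in $N$ steps. That example does not limit semidefinite programming, because the integer hull is described by $2N+1$ inequalities.

The exponential bounds for general formulations closest to ours concern problems that are also hard for trees. Rothvoss [23] proved an exponential bound for linear formulations of matching. A recent preprint [18] proves that the matrix $|F\cap\partial U|-\theta$, indexed by odd sets $U$ and perfect matchings $F$, has positive semidefinite rank $2^{\Omega(n)}$ for each fixed $0<\theta<1$. Odd-cut inequalities rest on counting modulo two, which is hard for tree-like LS₊ [19, Section 6.1]. Likewise, the exponential semidefinite bounds for constraint satisfaction in [12, 25] have tree-size counterparts in [19, Section 5].

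Our cut inequalities are already implied by the linear relaxation up to a factor $n$. This is why they have small trees. The lower bound must therefore leave that weak implication intact while ruling out a stronger one. We know of no earlier problem for which polynomial tree-size gives a bounded gap on all nonnegative objectives and small semidefinite formulations do not.

Several ingredients are borrowed.

- The plan of turning a positive semidefinite factorization into a sum of squares, and then applying a pseudo-expectation, is due to Lee, Raghavendra and Steurer [14]. Exponentially strong passages from degree to size are now known [12]. We prove the version that we need, and claim no priority for such a passage in general.
- We use Grigoriev's knapsack functional [10]. Chains of knapsacks that force very small numbers appear in [22, 11].
- The one-variable estimate in Lemma 4.3 is in the spirit of Potechin's argument for the ordering principle [20], and of bounds for knapsacks with nearly integral capacity [13].

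### 1.4 Outline

Section 2 collects definitions and standard tools. Section 3 constructs the small trees. Section 4 builds an infeasible system with a pseudo-expectation that violates it only slightly. Section 5 embeds this system into cuts and forests and bounds the size of factorizations. Section 6 deduces the integrality gaps, and Section 7 lists open problems.

## 2 Background

We write $\partial U$ for the set of edges with exactly one end in $U$, and $(a)_j=a(a-1)\cdots(a-j+1)$. Matrices are real. Their operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

### 2.1 Matrix-cut derivations

All our systems contain the inequalities $0\le X_i\le1$. We need only two kinds of LS₀ inference. The first takes a nonnegative linear combination. The second passes from linear inequalities $g\ge0$ and $g'\ge0$ to
$$g\cdot(1-X_j)+g'\cdot X_j+\lambda(X_j^2-X_j)\ge0,$$
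provided that the quadratic terms cancel without commuting variables. Both are also inferences of LS and LS₊.

A derivation is *tree-like* if each derived inequality is used at most once. A *tightening* adds derived inequalities to the original system.

### 2.2 Semidefinite formulations

**Definition 2.1.** A *semidefinite formulation of size $r$* for $b$ is a set $Q$ that contains the incidence vectors of all balanced sets and is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices.

Linear formulations are the diagonal case. Applying $t\ge1$ rounds of LS₊ or Lasserre to a system with $n^{O(1)}$ variables and inequalities gives a formulation of size $n^{O(t)}$.

The next lemma combines the factorization theorem [6, 9] with a rescaling in the manner of [3].

**Lemma 2.2.** *(proof in Appendix) Suppose that a formulation of size $r$ contains finitely many given points $x_j$ and satisfies finitely many inequalities $g_i\ge0$. If $g_i(x_j)\le s$ for all $i,j$, then there are positive semidefinite matrices of dimension at most $r+1$ with*
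$$g_i(x_j)=\operatorname{Tr}(A_iB_j),\qquad \operatorname{Tr}A_i\le s,\qquad\|B_j\|\le r+1.$$

We use the Powers-Størmer inequality [21]: for positive semidefinite $A$ and $B$,
$$\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1.\tag{1}$$
We also need a variant for balanced strings of the matrix level-one inequality (cf. [2]).

**Lemma 2.3.** *(proof in Appendix) Let $s$ be uniform among the strings in $\{\pm1\}^{2k}$ with sum zero, and let $A(s)$ be positive semidefinite of dimension $\rho$. Then*
$$\sum_{i=1}^{2k}\big\|\mathbb E[s_iA(s)]\big\|_1^2\le4\ln(2e\rho)\,\mathbb E\big[(\operatorname{Tr}A(s))^2\big].$$

### 2.3 Pseudo-expectations and slices

A *pseudo-expectation of order $d$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2d$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le d$.

Polynomials in $z\in\{0,1\}^N$ are regarded as functions on the cube. Write $|z|=\sum z_i$ and $z_S=\prod_{i\in S}z_i$. For real $a$, define a linear functional $K_a$ and numbers $c_j(a)$ by
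$$K_a(z_S)=\frac{(a)_{|S|}}{(N)_{|S|}},\qquad c_j(a)=\frac{(a)_j(N-a)_j}{(N)_{2j}}.$$
For an integer $0\le a\le N$, the functional $K_a$ averages over the slice $|z|=a$. The following facts are standard [10, 5, 15].

**Lemma 2.4.** *(proof in Appendix) Let $2D\le N$.*

1. *$K_a((|z|-a)g)=0$ whenever $\deg g<N$.*
2. *There is a family of polynomials $\eta$ of degree at most $D$, independent of $a$, with $K_a(\eta^2)=c_{\deg\eta}(a)$ and $K_a(\eta\eta')=0$ for $\eta\neq\eta'$. Every $g$ of degree at most $D$ can be written as $\sum_\eta\eta\,g_\eta(|z|)$, with $\deg\eta+\deg g_\eta\le\deg g$.*
3. *Suppose that $D\le a\le N-D$. Then $K_a$ is a pseudo-expectation of order $D$. If $a$ is an integer and a polynomial $g$ of degree at most $D$ vanishes on the slice $|z|=a$, then $g=(|z|-a)g'$ with $\deg g'<D$.*

## 3 Small trees for point-to-point connection

Let $M=\sum_{b_v>0}b_v$. The system $I_b$ has a zero-one variable $X_e$ for each edge. For each ordered pair $(u,v)$ it has a flow $\varphi_{uv}=\sum_{0\le i\le\log_2M}2^iY_{u,v,i}$, written in zero-one variables. Its constraints are
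$$\sum_v(\varphi_{uv}-\varphi_{vu})=b_u,\qquad\varphi_{uv}\le MX_{\{u,v\}}.$$
The $X$-parts of the zero-one solutions are exactly the balanced sets.

The linear relaxation has gap at most $M$. Indeed, $M\,c^TX$ is at least the minimum cost of a flow meeting the demands when $c_e$ is charged per unit. Some minimum-cost flow is integral, and its support is balanced and costs no more than the flow.

**Lemma 3.1.** *From $M\sum_{i=1}^sX_i\ge1$, there is a tree-like LS₀ derivation of $\sum_{i=1}^sX_i\ge1$ with $s$ lifting steps.*

*Proof.* Set
$$g_j=\sum_{i\le j}X_i+M\sum_{i>j}X_i-1,\qquad g'_j=\sum_{i<j}X_i+M\sum_{i>j}X_i.$$
The hypothesis is $g_0\ge0$, and each $g'_j\ge0$ is a combination of axioms. Since $g_{j-1}=g_j'+MX_j-1$, we have
$$g_j=g_{j-1}\cdot(1-X_j)+g'_j\cdot X_j+M(X_j^2-X_j).$$
This derives $g_j\ge0$ with one use of $g_{j-1}\ge0$. □

**Corollary 3.2.** *If $b(U)\ne0$, then $X(\partial U)\ge1$ has a tree-like LS₀ derivation from $I_b$ of polynomial size.*

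*Proof.* After complementing $U$ if necessary, $b(U)\ge1$. Sum the conservation constraints over $U$ and apply the bounds on the flows. This gives $M\,X(\partial U)\ge1$, and Lemma 3.1 applies. □

**Theorem 3.3.** *For every demand vector $b$ and every $c\ge0$, there is a tree-like LS₀ tightening of $I_b$, of size polynomial in $|V|$ and $\log M$, with integrality gap at most 2 on $c$.*

*Proof.* The function $U\mapsto[b(U)\ne0]$ is *proper*: it vanishes on $V$, it is invariant under complementation, and it vanishes on a disjoint union of two sets on which it vanishes.

For proper functions, the algorithm of Goemans and Williamson [8] returns an edge set $F$ that crosses every set of value one. It also returns numbers $y_U\ge0$, supported on fewer than $2|V|$ sets of value one, with
$$\sum_{U:\,e\in\partial U}y_U\le c_e\quad\text{for all }e,\qquad c(F)\le2\sum_Uy_U.$$
Here $F$ is balanced. Derive $X(\partial U)\ge1$ for each $U$ in the support of $y$. Every point of the resulting polytope satisfies $c^TX\ge\sum_Uy_U\ge\mathrm{OPT}(c)/2$. □

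## 4 An infeasible system with almost no pseudo-violations

### 4.1 Bills and coins

Fix integers $d,\ell\ge1$, and put
$$D=20d,\qquad\tau=4D^3,\qquad h=8\tau D,\qquad\delta=2^{-\ell}.$$

**Definition 4.1.** There are $2h$ *bills* at each level $1\le j\le\ell$. There are $N_j$ *coins* at each level $0\le j\le\ell$, where
$$N_0=2h+1,\qquad N_j=3h\quad(0<j<\ell),\qquad N_\ell=h.$$
Bills and coins are called *nodes*, and a node of level $j$ has *value* $2^j$. A *link* joins each bill of level $j$ to each coin of level $j$ or $j-1$.

A *state* of a level-$j$ bill selects either one coin of level $j$ or two coins of level $j-1$. In the second case the bill *splits*. A state of a coin selects one bill linked to it.

For an assignment $\zeta$ of states to all nodes, $f(\zeta)$ is the number of links on which exactly one end selects the other.

There are $m=5h\ell+1$ nodes, each with at most $q=9h^2$ states. A function of $\zeta$ has degree at most $t$ if it is a sum of functions that each depend on at most $t$ nodes. In particular, $f$ has degree at most 2.

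The bills have total value $4h(2^\ell-1)$, and the coins have total value one more. Thus $f\ge1$ everywhere. If we try to make $f=0$, then counting coins from level zero upward forces $h+2^{-j}$ bills to split at level $j$. The top coins require $h$ bills to split at level $\ell$, so the final discrepancy is only $\delta$. We show that a pseudo-expectation can realize these fractional counts and pay little more than $\delta$ for the discrepancy.

**Theorem 4.2.** *If $8\delta\tau\le1$, then there is a pseudo-expectation of order $d$ on state assignments with $\tilde{\mathbb E}f\le10\tau^2\delta$.*

The proof needs one lemma to absorb the discrepancy and another to pass from counts to selections.

### 4.2 Absorbing a small discrepancy

**Lemma 4.3.** *Suppose that $8\delta\tau\le1$. There is a pseudo-expectation $\Lambda$ of order $D$ on $z,z'\in\{0,1\}^h$, defined on all polynomials, such that*
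$$\Lambda\big((|z|-|z'|-\delta)g\big)=0\quad(\deg g<h),\qquad\Lambda(|z|+|z'|)\le10\tau^2\delta.$$

*Proof.* Let $\mu(t)=8\delta$ for $t=1,\dots,\tau$, and let $\mu(0)=1-8\delta\tau$. Define
$$\Lambda=\sum_{t=0}^\tau\mu(t)\,K_{t+\delta}\otimes K_t.$$
The equation follows from Lemma 2.4(1). Also, $\Lambda(|z|+|z'|)=\delta+8\delta\tau(\tau+1)\le10\tau^2\delta$.

For positivity, expand a polynomial of degree at most $D$ by Lemma 2.4(2), in both $z$ and $z'$. The value of $\Lambda$ on its square is a sum of expressions
$$\sum_{t=0}^\tau\mu(t)W(t),\qquad W(t)=c_j(t+\delta)\,c_{j'}(t)\,\gamma(t)^2,\tag{2}$$
where $j,j'\le D$ and $\gamma$ is a polynomial of degree at most $D$. We show that (2) is nonnegative.

Let $t^*$ maximize $|\gamma|$ over the integers in $[D,\tau]$, and let $G$ be the maximum of $|\gamma|$ on the real interval $[0,\tau]$. Markov's inequality for polynomials gives $|\gamma'|\le2D^2G/\tau=G/(2D)$ on this interval. Each point of the interval is within $D$ of an integer in $[D,\tau]$. Hence $G\le2|\gamma(t^*)|$.

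The term $W(t)$ can be negative only when $t<j$. For such $t$,
$$|(t+\delta)_j|\le\delta\,(t+1)!\,(j-1-t)!\le\delta\,j!\le\delta\,(t^*+\delta)_j.$$
Furthermore, $0\le(t)_{j'}\le(t^*)_{j'}$, and
$$\frac{(h-t-\delta)_j\,(h-t)_{j'}}{(h-t^*-\delta)_j\,(h-t^*)_{j'}}\le(1-2\tau/h)^{-2D}\le2.$$
Together these give $|W(t)|\le8\delta W(t^*)$. The negative terms of (2) therefore have total absolute value at most $8\delta W(t^*)=\mu(t^*)W(t^*)$, which is one of the nonnegative terms. □

### 4.3 From counts to bijections

Consider partial matchings between a set $\mathcal R$ of *requests* and a set of $N$ coins. Let $y_{ij}$ indicate that request $i$ is matched to coin $j$. The monomials $y_P=\prod_{ij\in P}y_{ij}$, for partial matchings $P$, form a basis for the functions on this domain.

Let $w\in\{0,1\}^{\mathcal R}$ indicate which requests are *active*. The matching is a bijection from the active requests to the coins exactly when all the *defects*
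$$\sum_jy_{ij}-w_i,\qquad\sum_iy_{ij}-1$$
vanish. Each defect takes values in $\{0,\pm1\}$.

Let $w_P$ be the product of $w_i$ over the requests used by $P$. Define a map $\Phi$, linear over the functions of $w$, by
$$\Phi(y_P)=w_P/(N)_{|P|}.$$
When $|w|=N$, this is the expectation over a uniformly random bijection.

**Lemma 4.4.** *Suppose that $4t\le N\le|\mathcal R|-4t$.*

1. *If $g$ is a defect and $|P|<N$, then $\Phi(gy_P)$ is a scalar multiple of $(|w|-N)w_P$.*
2. *There are polynomials $v_{P,Q}(w)$ of degree at most $2t$, indexed by partial matchings of size at most $t$, such that*
$$\Phi(y_Py_{P'})=\sum_Qv_{P,Q}\,v_{P',Q}+(|w|-N)\,g_{P,P'},\qquad\deg g_{P,P'}<4t.$$

*Proof.* For (1), if $P$ uses the request or coin to which $g$ belongs, then $\Phi(gy_P)=0$. For an unused request $i$, the value is
$$(N-|P|)\frac{w_iw_P}{(N)_{|P|+1}}-\frac{w_iw_P}{(N)_{|P|}}=0.$$
For an unused coin, it is $(|w|-N)w_P/(N)_{|P|+1}$.

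For (2), let $w$ lie on the slice $|w|=N$. The matrix with entries $\Phi(y_Py_{P'})(w)$ is a second-moment matrix, so it is positive semidefinite. Let $v(w)$ be its positive semidefinite square root. Since this square root is unique, every permutation $\sigma$ of the requests satisfies
$$v_{\sigma P,\sigma Q}(\sigma w)=v_{P,Q}(w).$$

If two points of the slice agree on the requests used by $P$ and $Q$, then a permutation fixing those requests carries one to the other. So on the slice, $v_{P,Q}$ is a function of at most $2t$ coordinates. Extend it to the cube as a function of those coordinates.

Now $\Phi(y_Py_{P'})-\sum_Qv_{P,Q}v_{P',Q}$ has degree at most $4t$ and vanishes on the slice. Apply Lemma 2.4(3). □

*Proof.* (of Theorem 4.2) We define a functional on an auxiliary domain and then map that domain to state assignments.

*The functional.* For $1\le j\le\ell$, let $u^j\in\{0,1\}^{2h}$ indicate which bills of level $j$ split. For $j<\ell$, let $\Lambda_j=K_{h+2^{-j}}$ act on $u^j$. Write $u^\ell=(z,\mathbf 1-z')$, and let $\Lambda_\ell$ be the functional of Lemma 4.3. Each $\Lambda_j$ has order $D$, and it annihilates $(|u^j|-h-2^{-j})g$ whenever $\deg g<h$.

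For each coin level $j<\ell$, create the following requests. Each bill of level $j+1$ has two requests, active when it splits. If $j\ge1$, each bill of level $j$ has one request, active when it does not split. The activity vector $w^j$ consists of literals in $u^j$ and $u^{j+1}$, and
$$|w^j|-N_j=2\big(|u^{j+1}|-h-2^{-j-1}\big)-\big(|u^j|-h-2^{-j}\big),\tag{3}$$
where the last bracket is omitted for $j=0$.

The auxiliary domain consists of the vectors $u^j$ together with one partial matching for each coin level $j<\ell$. Degree on it is measured in the variables $u$ and $y$. Let $\tilde{\mathbb E}$ apply $\Phi$ to each matching and then apply $\bigotimes_j\Lambda_j$. Clearly $\tilde{\mathbb E}1=1$.

*Positivity.* Let $p$ have degree at most $t=4d$ on the auxiliary domain. Write $p=\sum_{\mathbf P}p_{\mathbf P}(u)\prod_jy_{P_j}$. There are $4h$ requests at level zero and $6h$ at the other levels, so Lemma 4.4 applies. It shows that the maps $\Phi$ turn $p^2$ into
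$$\sum_{\mathbf Q}\Big(\sum_{\mathbf P}p_{\mathbf P}(u)\prod_jv_{P_j,Q_j}(w^j)\Big)^2\tag{4}$$
plus multiples of the expressions (3).

Each $u^j$ occurs in at most two activity vectors. Thus the multipliers of (3) have degree at most $10t<h$ in each $u^j$, and these terms are annihilated. The polynomials squared in (4) have degree at most $5t=D$ in each $u^j$. A tensor product of positive semidefinite forms is positive semidefinite, so $\tilde{\mathbb E}p^2\ge0$.

By Lemma 4.4(1) and (3), $\tilde{\mathbb E}$ also annihilates the product of a defect with any function of degree at most 20.

*The states.* Top coin $i$ always selects top bill $i$, for $1\le i\le h$. Top bills $i$ and $h+i$ select top coin $i$ when $u^\ell$ says that they do not split. Every other bill selects the coins matched to its active requests. Every other coin selects the bill whose request is matched to it. If a required match is missing, the node takes a fixed default state.

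The state of a bill depends on one variable $u^j_i$ and on the partners of at most three requests. The state of a coin depends only on its partner. A function of one partner is affine in $y$, so a function of one node's state has auxiliary degree at most 4. Hence $\tilde{\mathbb E}$ induces a pseudo-expectation of order $d$ on state assignments.

*The value of $f$.* Fix a link, and let $g_1,\dots,g_s$, with $s\le4$, be the defects belonging to its two ends. Suppose that they all vanish. If the link joins top coin $i$ to top bill $i$, it contributes $z_i$ to $f$. If it joins top coin $i$ to top bill $h+i$, it contributes $z'_i$. Every other link contributes zero.

Let $\psi$ be the actual contribution minus this predicted contribution. Then $\psi$ has degree at most 5 and $\psi\prod_i(1-g_i^2)=0$. Expanding this identity writes $\psi$ as a sum of defects times functions of degree at most 12. So $\tilde{\mathbb E}\psi=0$, and
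$$\tilde{\mathbb E}f=\Lambda_\ell(|z|+|z'|)\le10\tau^2\delta.\qquad\square$$

## 5 From semidefinite formulations to sums of squares

We now construct cuts and balanced forests whose crossing numbers reproduce $f$. Each node becomes a large cloud of vertices, arranged so that a small matrix depending on the cut reveals little about the node's state. Taking square roots one cloud at a time then gives a sum of squares whose high-degree terms are exponentially small.

### 5.1 Cuts and forests

Set
$$\kappa=2mq,\qquad k=\big\lceil32\kappa^4q^2m^2\ln(2e\,2^dq^m)\big\rceil.$$
For a node $v$, let $\beta_v$ be its value if it is a bill, and minus its value if it is a coin.

**Definition 5.1.** The *cloud* of $v$ consists of the following vertices.

1. There is one *port* for each link at $v$. On a link whose coin has value $2^j$, the bill's port has demand $2^j$ and the coin's port has demand $-2^j$.
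2. There are two vertices $v^+$ and $v^-$, with demands $\beta_v$ and $-\beta_v$.
3. There are $2k-1$ *spare groups* of shape $(\beta_v,-\beta_v)$. If $v$ is a bill, there are also $2k-1$ spare groups of shape $(\beta_v/2,\beta_v/2,-\beta_v)$. The *shape* of a group is the list of demands of its vertices.

Let $V_0$ be the union of the clouds, and let $n_0=|V_0|$. Then $n_0$ is polynomial in $d$ and $\ell$, and all demands are integers of absolute value at most $2^\ell$.

Let $F_0$ be the forest that joins the two ports of every link, joins $v^+$ to $v^-$, and has a path through each spare group. It is balanced. Let $\pi=(\pi_v)_v$, where $\pi_v$ is a demand-preserving permutation of the cloud of $v$. Then $F_\pi=\pi(F_0)$ is balanced too.

For a state $a$ of $v$, let $G_a$ consist of $v^-$ and the ports at $v$ of the links that $a$ selects. The set $G_a$ has the shape of a spare group. Define a random subset $\chi_v(a)$ of the cloud as the union of:

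- $v^+$ and $G_a$;
- $k-1$ uniformly chosen spare groups of the same shape as $G_a$;
- $k$ uniformly chosen spare groups of the other shape, if $v$ is a bill.

For every state, this set consists of $v^+$ and $k$ groups of each shape. So the number of its vertices of each demand does not depend on $a$. Let $\mathcal X_v$ be the family of all subsets of the cloud with these numbers. When $\pi_v$ is uniform, $\pi_v(\chi_v(a))$ is uniform in $\mathcal X_v$.

Let $\mathcal U$ be the family of unions $\bigcup_vx_v$ with $x_v\in\mathcal X_v$. Every $U\in\mathcal U$ has $b(U)=\sum_v\beta_v=-1$.

An edge of $F_0$ can cross $\bigcup_v\chi_v(\zeta_v)$ only if it joins two ports. Therefore, for all $\pi$ and $\zeta$, and all outcomes of the random choices,
$$|F_\pi\cap\partial U|=f(\zeta)\qquad\text{when }U=\bigcup_v\pi_v(\chi_v(\zeta_v)).\tag{5}$$

### 5.2 A cloud hides its state

For a matrix-valued function $A$ on $\mathcal X_v$, write $A^{\pi_v}(a)=\mathbb E\,A(\pi_v(\chi_v(a)))$, where the expectation is over $\chi_v(a)$ only. Below, $\|\cdot\|_{L^2}$ is the root mean square over uniformly chosen arguments.

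**Lemma 5.2.** *Let $A$ take positive semidefinite values of dimension at most $2^dq^m$. For all states $a,a'$ of $v$,*
$$\Big(\mathbb E_{\pi_v}\big\|A^{\pi_v}(a)-A^{\pi_v}(a')\big\|_1^2\Big)^{1/2}\le\frac{\|\operatorname{Tr}A\|_{L^2}}{\kappa^2qm}.$$

*Proof.* Introduce an idle state $\bot$, for which $\chi_v(\bot)$ consists of $v^+$ and $k$ random spare groups of each shape. We compare $a$ with $\bot$.

Let $G_1=G_a$, and let $G_2,\dots,G_{2k}$ be the spare groups of the same shape. For $s\in\{\pm1\}^{2k}$ with sum zero, let $\chi(s)$ consist of $v^+$, the groups $G_i$ with $s_i=1$, and $k$ random groups of the other shape if there is one. Put $\hat A_{\pi_v}(s)=\mathbb E\,A(\pi_v(\chi(s)))$.

For uniform $s$, conditioning on $s_1=1$ gives the distribution of $\chi_v(a)$, and conditioning on $s_1=-1$ gives that of $\chi_v(\bot)$. Hence
$$A^{\pi_v}(a)-A^{\pi_v}(\bot)=2\,\mathbb E_s[s_1\hat A_{\pi_v}(s)].$$

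Compose $\pi_v$ with a demand-preserving exchange of $G_1$ and $G_i$. This preserves the uniform distribution of $\pi_v$, and it replaces $s_1$ by $s_i$ on the right. We may therefore average over $i$. Lemma 2.3 and Jensen's inequality give
$$\mathbb E_{\pi_v}\|A^{\pi_v}(a)-A^{\pi_v}(\bot)\|_1^2\le\frac{8\ln(2e\,2^dq^m)}{k}\|\operatorname{Tr}A\|_{L^2}^2\le\frac{\|\operatorname{Tr}A\|_{L^2}^2}{(2\kappa^2qm)^2}.$$
The same bound holds for $a'$, and the triangle inequality finishes the proof. □

### 5.3 Taking square roots one cloud at a time

Fix a default state for each node. A *pattern* $T$ assigns non-default states to some of the nodes, and $|T|$ is the number of those nodes. Let $\mathbf 1_T(\zeta)$ indicate that $\zeta$ extends $T$. These indicators form a basis for the functions of $\zeta$, and those with $|T|\le t$ span the functions of degree at most $t$. A product of two of them is either zero or another one.

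**Lemma 5.3.** *Let $R\le2^d$. Suppose that for all $U\in\mathcal U$ and all $\pi$,*
$$|F_\pi\cap\partial U|-\theta=\operatorname{Tr}(A_UB_\pi),\qquad\operatorname{Tr}A_U\le n_0,\qquad\|B_\pi\|\le R,\tag{6}$$
*where the matrices are positive semidefinite of dimension at most $R$. Then there is a positive semidefinite matrix $G$, indexed by patterns, with $\operatorname{Tr}G\le eRn_0$ and*
$$f-\theta=\sum_{T,T'}\kappa^{-|T|-|T'|}\,G_{T,T'}\,\mathbf 1_T\mathbf 1_{T'}.\tag{7}$$

*Proof.* Number the nodes $1,\dots,m$, and regard $A$ as a function of $(x_1,\dots,x_m)$. For $i=0,\dots,m$ we construct a positive semidefinite matrix
$$\Gamma_i=\Gamma_i(\pi_1,\dots,\pi_i,x_{i+1},\dots,x_m)$$
of dimension at most $Rq^i$. Its blocks are indexed by pairs of patterns on the first $i$ nodes. It will satisfy
$$\mathbb E_\chi A\big(\pi_1\chi_1(\zeta_1),\dots,\pi_i\chi_i(\zeta_i),x_{i+1},\dots,x_m\big)=\sum_{T,T'}\kappa^{-|T|-|T'|}\mathbf 1_T(\zeta)\mathbf 1_{T'}(\zeta)\,\Gamma_i[T,T']\tag{8}$$
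for all $\zeta$, and also $\|\operatorname{Tr}\Gamma_i\|_{L^2}\le(1+1/m)^in_0$. Start with $\Gamma_0=A$.

To process node $v=i+1$, fix all arguments of $\Gamma_i$ except $x_v$, and call the resulting function $\Gamma$. Let $a_0$ be the default state of $v$. Given $\pi_v$, put $C_a=\Gamma^{\pi_v}(a)^{1/2}$. Let $C$ be the block column consisting of $C_{a_0}$ and the matrices $\kappa(C_a-C_{a_0})$ for $a\ne a_0$. Define $\Gamma_{i+1}=CC^T$.

Let $J(\zeta_v)$ be the block row consisting of the identity $I$ and the matrices $\kappa^{-1}[\zeta_v=a]\,I$ for $a\ne a_0$. Then $J(\zeta_v)C=C_{\zeta_v}$, so
$$\Gamma^{\pi_v}(\zeta_v)=J(\zeta_v)\,\Gamma_{i+1}\,J(\zeta_v)^T.$$
Substitute $x_v=\pi_v\chi_v(\zeta_v)$ in (8) and average over $\chi_v$. By the last identity, this gives (8) for $i+1$.

For the trace, inequality (1) gives
$$\operatorname{Tr}\Gamma_{i+1}=\|C\|_F^2\le\operatorname{Tr}\Gamma^{\pi_v}(a_0)+\kappa^2\sum_{a\ne a_0}\big\|\Gamma^{\pi_v}(a)-\Gamma^{\pi_v}(a_0)\big\|_1.$$
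Take $L^2$ norms over $\pi_v$. The first term contributes at most $\|\operatorname{Tr}\Gamma\|_{L^2}$, by Jensen's inequality. The remaining terms contribute at most $\|\operatorname{Tr}\Gamma\|_{L^2}/m$ in total, by Lemma 5.2. Squaring and averaging over the fixed arguments completes the induction.

Choose $\pi$ with $\operatorname{Tr}\Gamma_m(\pi)\le en_0$, and set $G_{T,T'}=\operatorname{Tr}(\Gamma_m[T,T']B_\pi)$. This matrix is symmetric. For each real vector $\lambda$, the matrix $\sum\lambda_T\lambda_{T'}\Gamma_m[T,T']$ is positive semidefinite, so $G$ is positive semidefinite as well. Its trace is at most $\|B_\pi\|\operatorname{Tr}\Gamma_m\le eRn_0$.

Finally, multiply (8) for $i=m$ by $B_\pi$ and take traces. By (5) and (6), the result is (7). □

**Theorem 5.4.** *There is an absolute constant $C\ge10$ such that, for all $d,\ell\ge1$, we have $n_0\le(2d\ell)^C$ and the following holds. If $\theta\le1$ and (6) holds with positive semidefinite matrices of dimension at most $R$, then*
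$$\theta\le Cd^6\,2^{-\ell}+11Rn_0\,2^{-d}.$$

*Proof.* The bound on $n_0$ is immediate from the construction. If $R>2^d$, the inequality is trivial. It is also trivial when $8\delta\tau>1$, provided that $C$ is large enough. So we may use Lemma 5.3 and the functional $\tilde{\mathbb E}$ of Theorem 4.2.

For $|T|\le d$, both $\mathbf 1_T$ and $1-\mathbf 1_T$ equal their own squares, so $0\le\tilde{\mathbb E}\mathbf 1_T\le1$. The Cauchy-Schwarz inequality then gives $|\tilde{\mathbb E}\mathbf 1_T|\le1$ for $|T|\le2d$. Extend $\tilde{\mathbb E}$ from degree $2d$ to all functions by setting $\tilde{\mathbb E}\mathbf 1_T=0$ for $|T|>2d$. Now $|\tilde{\mathbb E}(\mathbf 1_T\mathbf 1_{T'})|\le1$ for all $T,T'$.

Apply $\tilde{\mathbb E}$ to (7). The terms with $|T|,|T'|\le d$ form a sum of squares of functions of degree at most $d$, so their contribution is nonnegative.

There are at most $(mq)^j$ patterns of size $j$, and $\kappa=2mq$. Thus
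$$\sum_T\kappa^{-|T|}\le2,\qquad\sum_{|T|>d}\kappa^{-|T|}\le2^{-d}.$$
Since $|G_{T,T'}|\le\operatorname{Tr}G$, the remaining terms contribute at least $-4\cdot2^{-d}\operatorname{Tr}G$. Therefore
$$\theta\le\tilde{\mathbb E}f+4eRn_02^{-d}\le10\tau^22^{-\ell}+11Rn_02^{-d},$$
and $\tau^2=O(d^6)$. □

## 6 Integrality gaps and separations

For a set $U$ with $b(U)\ne0$, let $c_U$ be the incidence vector of $\partial U$. Every balanced set crosses $U$, and some spanning tree crosses it only once. So $\mathrm{OPT}(c_U)=1$. By Corollary 3.2, a tree-like LS₀ derivation of polynomial size certifies this optimum exactly.

### 6.1 Semidefinite formulations cannot simulate small trees

**Theorem 6.1.** *For every $0<\varepsilon<1$ there is $\alpha>0$ such that the following holds for all large $n$. Let $Q$ be a semidefinite formulation of size at most $2^{n^\alpha}$ for point-to-point connection with $n$ sources and $n$ sinks. Then some $U$ with $b(U)=-1$ satisfies*
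$$\inf_{x\in Q}c_U^Tx<n^{-1+\varepsilon}.$$
*In particular, $Q$ has integrality gap at least $n^{1-\varepsilon}$, where a nonpositive relaxed optimum counts as an infinite gap.*

*Proof.* Take $C$ from Theorem 5.4, and set
$$\alpha=\frac{\varepsilon}{8C},\qquad d=\lfloor n^{2\alpha}\rfloor,\qquad\ell=\lfloor(1-\varepsilon/2)\log_2n\rfloor.$$
For large $n$ we have $n_0\le n^{\varepsilon/2}$. The positive demands on $V_0$ therefore sum to at most $n_02^\ell\le n$.

Replace each vertex of demand $\pm2^j$ by a cluster of $2^j$ sources or sinks. In each $F_\pi$, connect every cluster by a path and attach the original edges to one of its vertices. Let each $U\in\mathcal U$ contain the clusters of its vertices. Equally many sources and sinks remain unused. Match them in every forest, and leave them outside every $U$. The forests remain balanced, and the numbers $b(U)$ and $|F_\pi\cap\partial U|\le n_0$ are unchanged.

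Let $\theta=\min_{U\in\mathcal U}\inf_{x\in Q}c_U^Tx$. Then $\theta\le1$, and we may assume that $\theta>0$. Lemma 2.2 gives (6) with $R=2^{n^\alpha}+1$. By Theorem 5.4,
$$\theta\le2C\,n^{12\alpha-1+\varepsilon/2}+11(2^{n^\alpha}+1)\,n\,2^{-d}.$$
Since $12\alpha<\varepsilon/2$, this is less than $n^{-1+\varepsilon}$ for large $n$. □

**Theorem 6.2.** *There is $\alpha>0$ such that, for all large $n$, some demand vector on $n$ vertices, with entries of at most $n$ bits, has the following property. Every semidefinite formulation of size $r$ has integrality gap at least $2^{n^\alpha}/r$ on some cost vector $c_U$ with $b(U)=-1$.*

*Proof.* Take $\ell=d=\lfloor n^{1/(3C)}\rfloor$, so that $n_0\le n$ for large $n$. Pad $V_0$ with vertices of demand zero. Define $\theta$ as in the preceding proof. If $\theta>0$, then Lemma 2.2 and Theorem 5.4 give
$$\theta\le\big(Cd^6+11(r+1)n\big)2^{-d}\le r\,2^{-d/2}$$
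for large $n$. We may take $\alpha=1/(4C)$. □

By Theorem 3.3, polynomial-size trees achieve gap 2 for all nonnegative costs on the instances of both theorems.

### 6.2 The cost of deduction

**Corollary 6.3.** *Fix $0<\varepsilon<1$, and let $b$ have $n$ sources and $n$ sinks, with $n$ large. There is a set $U$ such that:*

1. *$X(\partial U)\ge1$ has a tree-like LS₀ derivation from $I_b$ of polynomial size.*
2. *For every $\gamma<1$, the system $I_b\cup\{X(\partial U)\le\gamma\}$ has an LS₀ refutation of rank at most one.*
3. *Deriving $X(\partial U)\ge n^{-1+\varepsilon}$ from $I_b$ requires $n^{\Omega(1)}$ rounds of LS₊ or of the Lasserre hierarchy. The exponent depends on $\varepsilon$.*

*Proof.* Take $\alpha$ from Theorem 6.1. Intersect the relaxations obtained from $\lfloor n^{\alpha/2}\rfloor$ rounds of the two hierarchies. This gives a formulation of size at most $2^{n^\alpha}$, so Theorem 6.1 supplies a set $U$ satisfying (3). Item (1) is Corollary 3.2.

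For (2), the added inequality implies $\gamma-X_e\ge0$ for each $e\in\partial U$. Lifting on $X_e$ gives $(\gamma-1)X_e\ge0$. After one round we thus have $X(\partial U)\le0$, which contradicts the linear consequence $nX(\partial U)\ge1$ of $I_b$. □

## 7 Discussion

Theorems 3.3 and 6.1 limit how far the conversions of [19] can be generalized. A polynomial integrality gap that holds for polynomially many rounds of LS₊, and even for all semidefinite formulations of size $2^{n^\alpha}$, may fall to 2 under a polynomial-size tree in LS₀. A conversion from such gaps to tree-size gaps must therefore use some further property of the problem, as the restriction argument for vertex cover in [19] does.

Our exponent $\alpha$ is small, and we have not tried to optimize it. In particular, the results leave open whether, for each polynomial-size system in $N$ variables, all inequalities of polynomial tree-size are implied by some semidefinite formulation of size $2^{\sqrt N\,\mathrm{polylog}\,N}$. The example of [4, 7] shows that the LS₊ hierarchy does not provide one.

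It would also be interesting to remove the factor 2. Is there a polynomial-size system for which every facet of the integer hull has a polynomial-size tree-like derivation, while the hull has no semidefinite formulation of quasi-polynomial size?

## A Matrix lemmas

*Proof.* (of Lemma 2.2) Pass to the smallest face of the semidefinite cone that contains the feasible matrices. We may then assume that some feasible matrix is positive definite. By strong duality, on the affine section each $g_i$ equals $Z\mapsto\operatorname{Tr}(A'_iZ)+\lambda_i$, with $A'_i\succeq0$ and $\lambda_i\ge0$. Choose a preimage $Z_j$ of $x_j$, and set $A_i=A_i'\oplus\lambda_i$ and $B_j=Z_j\oplus1$.

Compress all these matrices to the span of the ranges of the $B_j$. Let $\bar B$ maximize the determinant over the convex hull of the $B_j$. Replace $B_j$ by $\bar B^{-1/2}B_j\bar B^{-1/2}$, and replace $A_i$ by $\bar B^{1/2}A_i\bar B^{1/2}$.

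The identity is now a convex combination of the $B_j$, so $\operatorname{Tr}A_i\le s$. The derivative of the determinant at $I$ in the direction $B_j-I$ is nonpositive. Hence $\|B_j\|\le\operatorname{Tr}B_j\le r+1$. □

*Proof.* (of Lemma 2.3) We use the following bound [24]. Let $H_i$ be symmetric matrices of dimension $\rho$ with $\|\sum H_i^2\|\le\sigma^2$, and let $\epsilon_i$ be independent uniform signs. Then
$$\Pr\Big[\big\|\textstyle\sum\epsilon_iH_i\big\|\ge t\Big]\le2\rho\,e^{-t^2/(2\sigma^2)}.$$
Integrating gives $\mathbb E\|\sum\epsilon_iH_i\|^2\le2\sigma^2\ln(2e\rho)$.

Choose symmetric matrices $O_i$ of norm at most one with $\operatorname{Tr}(O_i\,\mathbb E[s_iA])=\|\mathbb E[s_iA]\|_1$. For a unit vector $\lambda$, put $H(s)=\sum_i\lambda_is_iO_i$.

We can sample $s$ by pairing the coordinates at random and giving opposite signs to the two members of each pair, independently across pairs. Given the pairing, $H$ is a random signed sum of the matrices $\lambda_iO_i-\lambda_{i'}O_{i'}$, for which we may take $\sigma^2=2$. Therefore
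$$\sum_i\lambda_i\|\mathbb E[s_iA]\|_1=\mathbb E\operatorname{Tr}(AH)\le\mathbb E\big[\|H\|\operatorname{Tr}A\big]\le\Big(4\ln(2e\rho)\,\mathbb E[(\operatorname{Tr}A)^2]\Big)^{1/2}.$$
Maximize over $\lambda$. □

## B Polynomials on slices

*Proof.* (of Lemma 2.4) For (1), let $|S|=j<N$. Then
$$K_a\big((|z|-a)z_S\big)=(j-a)\frac{(a)_j}{(N)_j}+(N-j)\frac{(a)_{j+1}}{(N)_{j+1}}=0.$$

For (2), give multilinear polynomials the inner product in which the monomials are orthonormal. For each $j\le D$, take an orthonormal basis of the homogeneous degree-$j$ polynomials annihilated by $\sum_i\partial/\partial z_i$. These bases form the family.

The adjoint of this operator sends a homogeneous polynomial $p$ of degree $j-1$ to the multilinear form of $(|z|-j+1)p$. So each homogeneous polynomial of degree $j$ is a combination of members of the family, plus such a product. Induction on $j$ gives the expansion.

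Now let $\eta,\eta'$ have degrees $j\ge j'$, and put $\omega(i)=(a)_{j+j'-i}/(N)_{j+j'-i}$. With $\Delta$ denoting the forward difference, Newton's formula gives
$$K_a(\eta\eta')=\sum_{S,S'}\eta_S\eta'_{S'}\,\omega(|S\cap S'|)=\sum_{i=0}^{j'}\Delta^i\omega(0)\sum_{|R|=i}\Big(\sum_{S\supseteq R}\eta_S\Big)\Big(\sum_{S'\supseteq R}\eta'_{S'}\Big).$$
The condition on $\eta$ implies that $\sum_{S\supseteq R}\eta_S=0$ whenever $|R|<j$. So the expression vanishes unless $j=j'$, in which case it equals $\Delta^j\omega(0)\langle\eta,\eta'\rangle$. Moreover,
$$\Delta^j\omega(0)=K_a\big(z_1\cdots z_j(1-z_{j+1})\cdots(1-z_{2j})\big)=c_j(a).$$
The last equality holds for $a=0,\dots,N$ by counting. Both sides are polynomials in $a$ of degree at most $N$, so it holds for all $a$.

For (3), parts (1) and (2) give
$$K_a(g^2)=\sum_\eta c_{\deg\eta}(a)\,g_\eta(a)^2,$$
and every coefficient $c_{\deg\eta}(a)$ is positive. If $a$ is an integer and $g$ vanishes on the slice, this sum is zero. Then each $g_\eta$ has a root at $a$, so $|z|-a$ can be factored out of the expansion. □
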